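# The Action Error Margin of Policy Iteration Using Volterra Series Based Actors: A Sharp Exponent for Scalar Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—In linear quadratic control, policy iteration with linear actors is known to be robust to small errors. We ask how much error in the control action it tolerates when the actor is a Volterra series of order $d$ and memory $M$. The critic is exact and the iteration starts at the optimal policy. The errors are worst case, and on a bounded region they are at most $\varepsilon$ times the size of the stored states. For a scalar linear quadratic problem with optimal closed-loop pole $\lambda\in(0,1)$, the answer changes at $\lambda^2=1/2$. Below this value, a positive $\varepsilon$ independent of $d$ is tolerated. Above it, $\varepsilon=c(\lambda,M)d^{-\beta}$ is tolerated, where $\beta=\log_2(2\lambda^2)$. This exponent is sharp for long memory. For every $\beta'<\beta$ there is a fixed $M$ such that, for all large $d$, errors of size $d^{-\beta'}$ can lead from the optimal policy to an actor that does not stabilize the plant. Hence for these plants no positive action error threshold is valid for all Volterra actors.**

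## I. Introduction

Approximate dynamic programming (ADP) replaces the value function and the policy of an optimal control problem by a critic and an actor. In policy iteration [1], the critic evaluates the current actor, and the next actor is fitted to the resulting greedy policy. The fit is rarely exact, so one needs to know how large its error may be.

Most answers measure the error in units of cost, as in the classical bounds for discounted problems [2]. For undiscounted problems, [3] and [4] use multiplicative errors and a constant $\gamma$ such that $V^*(x_{k+1})\le\gamma U(x_k,u_k)$, where $V^*$ is the optimal value and $U$ is the instantaneous cost.

Guo, Si, Liu and Mei [5] applied this approach to an actor given by a Volterra series, that is, a polynomial in the current state and $M$ past states. They bound the iterative values when each actor costs at most $\eta<1+1/\gamma$ times as much as the greedy policy. Their Theorem 3 converts this into a condition on the error in the action, which is the quantity controlled by approximation theory. Its threshold contains a functional derivative of the current greedy policy's cost, so it is not known in advance. The natural improvement would be a threshold determined by the plant alone.

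Near the optimum, such thresholds exist for linear actors in linear quadratic (LQ) control. Inexact versions of Hewer's iteration [6] are analyzed in [7], and local input-to-state stability is proved in [8], [9]. The recent work [10] gives explicit constants and shows that evaluation errors of size $\delta$ produce a worst-case cost floor of order $\delta^2$. These are the closest results known to us, and all of their iterates are linear gains.

For a nonlinear actor, a small absolute error can destroy stability by changing the slope at the origin [11, Example 1]. We exclude this effect by bounding the error in proportion to the state.

This paper shows that the improvement is impossible for Volterra actors, even on a scalar LQ plant, and determines what replaces it. We assume an exact critic, a start at the optimal policy, and worst-case errors on a bounded region. Let $\lambda\in(0,1)$ be the optimal closed-loop pole. In the limit of long memory, the tolerated error decays with the order $d$ with exponent exactly

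$$\max\{0,\ \log_2(2\lambda^2)\}.$$

The reason is as follows. A greedy step departs from the optimal action only if the current actor would later punish that action. The squared departure is at most the punishment, so the excess cost can at most double with each step backward in time. Meanwhile the optimal cost grows by $\lambda^{-2}$. A polynomial of order $d$ cannot start this doubling at states much smaller than $1/(d\varepsilon)$.

The main work is to attain nearly this growth with finite memory and nearly minimal order. For this we borrow the promised continuation value used in repeated games and contracts [12], [13]. The passage of errors from stage to stage also recalls the chain example in [2].

Section II defines the error margin. Section III constructs costly Volterra actors that almost equal their own improvements. Section IV proves the bounds on the margin. Section V gives an example, and Section VI discusses the scope of the results.

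## II. Problem Formulation

Consider the scalar system and instantaneous cost

$$x_{k+1}=ax_k+bu_k,\qquad U(x_k,u_k)=Qx_k^2+Ru_k^2, \tag{1}$$

where $a,Q,R>0$ and $b\ne0$. The optimal value is $V^*(x)=Px^2$, the optimal policy $u^*$ is linear, and its closed-loop pole is $\lambda=aR/(R+b^2P)\in(0,1)$. Define $p$ and $\beta$ by

$$2\lambda^p=1,\qquad \beta=1-2/p=\log_2(2\lambda^2). \tag{2}$$

We describe an action by its deviation $v_k=b(u_k-u^*(x_k))$. Completing the square gives, with $P_1=P+R/b^2$,

$$x_{k+1}=\lambda x_k+v_k,\qquad U(x_k,u_k)+V^*(x_{k+1})-V^*(x_k)=P_1v_k^2. \tag{3}$$

The actor reads the window $z=(z_0,\dots,z_M)=(x_k,\dots,x_{k-M})$. After action $v$ the window becomes

$$z[v]=(\lambda z_0+v,z_0,\dots,z_{M-1}).$$

A Volterra actor of order $d\ge1$ and memory $M$ is a policy $v=\pi(z)$, where $\pi$ is a polynomial of total degree at most $d$ with $\pi(0)=0$. Since $u^*$ is linear, this is the class of [5] truncated at order $d$. The optimal actor is $\pi=0$. By (3), the value of $\pi$ is

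$$V^\pi(z)=V^*(z_0)+P_1w^\pi(z),\qquad w^\pi(z)=\sum_{k\ge0}v_k^2\in[0,\infty], \tag{4}$$

where the sum follows the closed loop from $z$. We call $w^\pi$ the excess cost. Exact policy improvement selects an action from

$$G_\pi(z)=\arg\min_{v\in\mathbb R}\{v^2+w^\pi(z[v])\}. \tag{5}$$

This set is nonempty because $w^\pi$ is nonnegative and lower semicontinuous. Errors are measured on $\Omega=[-1,1]^{M+1}$.

**Definition 1. (Admissible Actor)** An actor is admissible if its cost is finite on $\Omega$ and it makes the origin locally exponentially stable.

**Definition 2. (Error Margin)** An $\varepsilon$-run is a finite or infinite sequence of actors $\pi^{(0)}=0,\pi^{(1)},\dots$ of order $d$ and memory $M$ such that

$$\operatorname{dist}\big(\pi^{(i+1)}(z),G_{\pi^{(i)}}(z)\big)\le\varepsilon|z|_\infty,\qquad z\in\Omega. \tag{6}$$

The run is *strict* if $|\pi^{(i+1)}(z)-v|\le\varepsilon|z_0|$ for every $z\in\Omega$ and every $v\in G_{\pi^{(i)}}(z)$. The margin $\varepsilon^*(d,M)$ is the supremum of the $\varepsilon$ for which all actors in all $\varepsilon$-runs are admissible.

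Our guarantees cover all runs. Our counterexamples are strict runs, so they do not depend on how ties in (5) are broken.

**Remark 1.** The cost of an actor with memory depends on the whole window, so an exact critic must read the window. Equivalently, $z$ is the state of a controllable linear plant with memoryless polynomial actors. Spreading $Q$ equally over the entries of $z$ makes the state cost positive definite, as required in [5]. This adds the same function of $z_1,\dots,z_M$ to every value and leaves (5) unchanged.

## III. Volterra Actors That Almost Equal Their Own Improvements

In this section $\lambda^2>1/2$, so $p>2$. Fix $q\in(2,p)$ and $\omega\ge2$, and put $\kappa=1/\lambda-\lambda$. Positive constants $c,C,C_n$ may change from line to line. They depend only on $\lambda,q,\omega$ and the displayed index.

### A. Cost profile

We first choose a ceiling $W$ and a floor $F$ for the excess cost. We also choose a nominal deviation $\sigma$, which depends on the current state $x$ and the previous state $x'$.

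**Lemma 1.** There are smooth functions $W(x)>0$ and $\sigma(x,x')\ge0$, defined for $x>0$ and $x'\in\mathbb R$, an integer $M\ge3$, and constants $\xi>0$ and $0<\nu<1/10$ with $(1+\nu)\lambda\le1-5\nu$, having the following properties. Put

$$F(x)=\xi x^q,\qquad H=\frac{\sigma^2+\lambda F}{1-5\nu}, \tag{7}$$

and let $W=F=0$ for $x\le0$. For $0<x\le16$ and all $x'$:

- **(P1)** $2F\le W\le CF$ and $F\le Cx^2$. Derivatives of order $n\ge0$ of $W$ and $\sigma$ are bounded by $C_nFx^{-n}$ and $C_n\sqrt F x^{-n}$, respectively.
- **(P2)** $H\le(1-2\nu)[v^2+W(\lambda x+v)]$ for all $v$.
- **(P3)** $W(x)\le\sigma^2+(1-2\nu)W(\lambda x+\sigma)$.
- **(P4)** $F(\lambda x+v)\le\lambda F(x)+\nu v^2/2$ for $|v|\le16$.
- **(P5)** $\lambda x+\sigma+2\nu x$ is at most $\max\{x,3/2\}$, and is at most $x$ if $x<3/4$. In particular, it is at most $2x$.
- **(P6)** No real sequence has $M-1$ consecutive indices $k$ at which $0<x_k\le16$, $\sigma_k:=\sigma(x_k,x_{k-1})>0$, and $-\nu x_k\le x_{k+1}-\lambda x_k\le\sigma_k+\nu x_k$.
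- **(P7)** $W(1)=\omega$, $\sigma=\kappa$ near $(x,x')=(1,1/\lambda)$, and $\sigma=0$ whenever $x$ is near $1/\lambda$.

*Proof.* Since $2\lambda^2>1$, we have $\kappa<\lambda$. Choose

$$p'\in(q,p),\qquad 0<\tau<\min\{1/16,\lambda-\kappa\},$$

and $\iota\in(0,1)$ with $\omega(1-\lambda^\iota)<(1-\lambda)^2$. For a large $\Gamma$, choose a smooth positive $W$ with

$$W(\Gamma x)=\Gamma^qW(x),\qquad xW'(x)\le p'W(x),\qquad W(x)=\omega x^{-\iota}\ \text{ on }[\tau,1/\tau].$$

This only requires the slope of $\log W$ against $\log x$ to be periodic with mean $q$, at most $p'$, and equal to $-\iota$ on a given interval. It follows that $W$ is comparable to $x^q$ and

$$W(tx)\ge t^{p'}W(x),\qquad 0<t\le1. \tag{8}$$

Define $\theta=\theta(x)\in(0,1-\lambda)$ and $\sigma_0=\theta x$ by

$$\sigma_0^2=W(x)[1-(\lambda+\theta)^p]. \tag{9}$$

The map $\theta\mapsto\theta[1-(\lambda+\theta)^p]^{-1/2}$ is a diffeomorphism from $[0,1-\lambda)$ onto $[0,\infty)$. Thus $\sigma_0/\sqrt W$ is a smooth positive function of $\sqrt W/x\in[0,\infty)$. The latter quantity is bounded on $(0,16]$ because $q>2$. On that interval, therefore, $\sigma_0$ is comparable to $x^{q/2}$ and $\lambda+\theta\le\lambda_1$ for some $\lambda_1<1$.

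Take two smooth cutoffs with values in $[0,1]$. The first satisfies $\psi(\Gamma x)=\psi(x)$, vanishes on $[1/4,4]$, and equals 1 outside $\bigcup_{j\in\mathbb Z}\Gamma^j[1/8,8]$. The second, $\psi_1$, equals 1 near $(1,1/\lambda)$ and is supported in $I\times I'$, where $I\ni1$ and $I'\ni1/\lambda$ are short disjoint intervals. Set

$$\sigma(x,x')=\psi(x)\sigma_0(x)+\kappa\psi_1(x,x').$$

This gives (P7). We claim that, for short enough $I$ and some $c>0$,

$$v^2+W(\lambda x+v)\ge(1+c)^2\max\{\sigma,\sigma_0\}^2\quad\text{for all }v, \tag{10}$$

$$\sigma^2+W(\lambda x+\sigma)\ge(1+c)W(x). \tag{11}$$

To prove (10), note that $(\lambda-\theta)^p+(\lambda+\theta)^p\ge2\lambda^p=1$ by convexity. For small $c$, uniformly in $\theta\in[0,\lambda_1-\lambda]$,

$$\lambda+(1+c)\theta\le1,\qquad (\lambda-(1+c)\theta)^{p'}\ge(1+c)^2(\lambda-\theta)^p.$$

If $|v|\le(1+c)\sigma_0$, then (8) and (9) give $W(\lambda x+v)\ge(1+c)^2\sigma_0^2$. For larger $|v|$, the term $v^2$ suffices.

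It remains to treat $x\in I$, where $\sigma\le\kappa$. If $|v|<\lambda x-\tau$, then $\lambda x+v\in(\tau,2)$ and $W(\lambda x+v)\ge1$. So the left side of (10) is at least $(\lambda x-\tau)^2$, which exceeds $\kappa^2$ uniformly on a short $I$.

For (11) there are three cases.

1. If $\psi=1$, put $t=\lambda+\theta\in[\lambda,\lambda_1]$. By (8) and (9), the left side is at least $(1-t^p+t^{p'})W(x)$.
2. If $\psi<1$ and $\psi_1=0$, then $W$ has logarithmic slope $-\iota$ on $[\lambda x,x]$. Hence $W(\lambda x+\sigma)\ge\lambda_1^{-\iota}W(x)$.
3. If $\psi_1>0$, then $x\in I$ and $\sigma\in[0,\kappa]$. At $x=1$ we have $\sigma^2+\omega(\lambda+\sigma)^{-\iota}>\omega$ for every such $\sigma$. This is clear when $\lambda+\sigma<1$, and otherwise follows from the choice of $\iota$. Compactness gives (11) on a short $I$.

Now take $\nu$ small, and then $\xi$ small. Property (P1) follows from the construction, (P2) from (10), and (P3) from (11). Property (P4) follows from

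$$(\lambda x+|v|)^q\le\lambda x^q+(1-\lambda)^{1-q}|v|^q.$$

Property (P5) follows from $\lambda_1+2\nu\le1$ and $\lambda+\kappa<\sqrt2$.

Finally, consider consecutive indices as in (P6). Since $\sigma=0$ for $x\in I'$, the cutoff $\psi_1$ vanishes at each of them except possibly the first. At the others, $1/2\le x_{k+1}/x_k\le1-\nu$. Within a bounded number of steps the sequence must then land in an interval $\Gamma^j[2,4]$, where $\sigma=0$. This proves (P6) for a large $M$. □

For a scale $s\ge1/2$, replace $W,F,\sigma$ by

$$s^2W(x/s),\qquad s^2F(x/s),\qquad s\,\sigma(x/s,x'/s),$$

and keep the definition of $H$ in (7). Properties (P1)–(P6) hold with the same constants, except that the lengths $16$, $3/2$ and $3/4$ are multiplied by $s$. In particular, they hold for $0<x\le8$. We suppress $s$ in the notation. No constant below depends on $s$ or on the small length $\ell>0$ used next.

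### B. An actor with finite memory

Fix a smooth $e\ge0$ such that $S(t)=t-e(t)^2$ satisfies

$$\min\{t,1-\nu\}\le S(t)\le\min\{t,1\},\qquad S(t)=1\ \text{ for }t\ge1+\nu. \tag{12}$$

Such an $e$ is obtained by patching $0$, $\sqrt{t-1+\nu/2}$ and $\sqrt{t-1}$ with a partition of unity. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is 0 for $t\le1-4\nu$ and 1 for $t\ge1-3\nu$. By (P1), there is a constant $E$ with

$$EH(x,x')\ge2W(\tilde x)\qquad\text{for }0<\tilde x\le x\le8. \tag{13}$$

Let $K$ be a large constant, chosen in the proofs below.

The actor carries a *promise* $y\in[F(x),W(x)]$, which is the excess cost it is going to incur. For $x>0$ put

$$t=y/H,\qquad g=\sigma\phi(t),\qquad T=HS(t),\qquad \delta=\frac{\ell\,e(t)}{\sqrt{1+K\ell^2/H}}. \tag{14}$$

After an arbitrary action $v$, with $x^+=\lambda x+v$, the promise is updated by

$$N=T-v^2+K(v-g)^2+\phi(t-\nu)\,EH\,S\!\left(\frac{(v-\sigma)^2}{E\ell^2}\right), \tag{15}$$

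$$y^+=W(x^+)\,S\big(N/W(x^+)\big). \tag{16}$$

For $x\le0$ put $y=g=T=\delta=0$ and $N=(K-1)v^2$. For $x^+\le0$ put $y^+=0$.

The actor will play $g+\delta$. The term $K(v-g)^2$ makes $g$ the greedy action. The last term of (15) is steep, and lets the small error $\delta$ carry forward the remaining promise $y-T$.

**Lemma 2.** For large $K$, there is a function $\Phi$ on $8\Omega$ with $F(z_0)\le\Phi(z)\le W(z_0)$ and the following property. Whenever $z,z[v]\in8\Omega$, the update (16) with $(x,x',y)=(z_0,z_1,\Phi(z))$ gives $y^+=\Phi(z[v])$. Moreover, $\Phi(z)=W(z_0)$ if $z_1\le0$.

*Proof.* Let $x,x^+\in(0,8]$. If $g>0$, then $T\ge(1-4\nu)H$. In all cases $T\ge\min\{y,(1-\nu)H\}$. By (7), these facts give $T\ge(1+\nu)g^2+\lambda F(x)$. For large $K$,

$$K(v-g)^2+(1+\nu)g^2\ge(1+\nu/2)v^2.$$

Using (P4), we obtain

$$N\ge\lambda F(x)+\nu v^2/2\ge F(x^+). \tag{17}$$

So $y^+\in[F(x^+),W(x^+)]$.

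If $|v-g|\ge\nu x$, then $|v|$ and $x^+$ are at most $(1+2/\nu)|v-g|$ by (P5). If instead $x\le0<x^+$, then $x^+\le v$. Since $W(x^+)\le C(x^+)^2$, a large $K$ gives $N\ge2W(x^+)$ in both cases. Thus

$$y^+=W(x^+)\qquad\text{if }x\le0\text{ or }|v-g|\ge\nu x. \tag{18}$$

Also, if $x>0$ and $\sigma=0$, then $t\ge(1-5\nu)/\lambda\ge1+\nu$, and $N$ does not depend on $y$. Hence an update can depend on $y$ only at a step of the kind listed in (P6).

Given $z$, start with $y_{M-1}=W(z_{M-1})$. For $j=M-1,\dots,1$, obtain $y_{j-1}$ by updating $y_j$ with $(x,x',x^+)=(z_j,z_{j+1},z_{j-1})$. Set $\Phi(z)=y_0$.

By (P6), one of these $M-1$ updates ignores its input, so any starting value between floor and ceiling gives the same result. In computing $\Phi(z[v])$ we may therefore start from the value $y_{M-2}$ found for $z$. This proves the update property. The last assertion follows from (18). □

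From now on $g,T,\delta$ denote the functions of $z$ obtained by taking $(x,x',y)=(z_0,z_1,\Phi(z))$ in (14). Put $\hat\pi=g+\delta$.

### C. Policy evaluation and policy improvement

**Lemma 3.** For large $K$ and $z\in4\Omega$, we have $0\le\delta\le\min\{C\ell,\nu|z_0|\}$ and

$$\Phi(z)=\hat\pi(z)^2+\Phi(z[\hat\pi(z)]). \tag{19}$$

For every $v$ with $z[v]\in8\Omega$,

$$v^2+\Phi(z[v])\ge g^2+\Phi(z[g])+\tfrac\nu2(v-g)^2. \tag{20}$$

*Proof.* The case $x=z_0\le0$ is immediate, so let $x>0$. By (13), $e(t)^2\le t\le E/2$. Hence $\delta^2\le E\ell^2/2$ and $\delta^2\le y/K\le Cx^2/K$. This bounds $\delta$. By (P5), $z[g]$ and $z[\hat\pi]$ lie in $8\Omega$.

Take $v=g+\delta$. If $e(t)>0$, then $g=\sigma$ and $\phi(t-\nu)=1$. The last two terms of (15) then add up to

$$K\delta^2+H\delta^2/\ell^2=He(t)^2.$$

If $e(t)=0$, both terms vanish, since $\phi(t-\nu)>0$ forces $g=\sigma$. In either case $N=y-v^2$.

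For (19) it now suffices to show $y\le v^2+(1-\nu)W(x^+)$, since then $y^+=N$. If $t\le1$, this follows from (P2). If $t>1$, then $v=\sigma+\delta$, and (P3) gives

$$y\le\sigma^2+(1-2\nu)W(\lambda x+\sigma)\le v^2+(1-\nu)W(\lambda x+v).$$

The last step holds for large $K$, by (P1) and $\delta\le Cx/\sqrt K$.

At $v=g$ we have $N=T-g^2$, so $g^2+\Phi(z[g])\le T$. For general $v$, (12) gives

$$v^2+\Phi(z[v])\ge\min\{T+K(v-g)^2,\ v^2+(1-\nu)W(x^+)\}.$$

By (P2), the second entry is at least

$$(1+\nu)H+\nu v^2\ge T+\nu(g^2+v^2)\ge T+\tfrac\nu2(v-g)^2.$$

This proves (20). □

### D. Implementation by a Volterra series

Define $r$ by $F(r)=\ell^2$, so that

$$r=s^{1-2/q}(\ell^2/\xi)^{1/q}\ge c\ell^{2/q}. \tag{21}$$

For small $\ell$ we have $r<s/4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,2]$ and 1 on $[3,\infty)$. Set

$$f_s(z)=\chi(z_0/r)\,\hat\pi(z)/z_0,$$

with $f_s=0$ for $z_0\le2r$.

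**Lemma 4.** On $4\Omega$, the function $f_s$ is smooth, and its derivatives of order $n\ge0$ are bounded by $C_n\ell^{-n}$. It is jointly continuous in $(s,z)$.

*Proof.* Call a function *tame* at a set of points if it is smooth near them and obeys such derivative bounds there. Sums, products and fixed smooth functions of tame functions are tame.

Where $x\ge cr$, we have $\sqrt{F(x)}\ge c\ell$ and $x\ge c\ell$. By (P1), the following are tame there: $W/F$, $H/F$, their reciprocals, $\sigma/\sqrt F$, $\sqrt F/x$ and $\ell/\sqrt F$.

We show by downward induction on $j$ that $y_j/F(z_j)$ is tame where $z_j\ge2^{-j-1}r$. This is clear for $j=M-1$. For the induction step, let $x=z_j$ and $x^+=z_{j-1}\ge2^{-j}r$.

On the open set $x^+>(2-\nu)x$, (P5) and (18) give $y^+=W(x^+)$. Elsewhere $x\ge x^+/2$, so the induction hypothesis applies and $N$ is smooth. If $N>(1+\nu)W(x^+)$, then again $y^+=W(x^+)$ locally.

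At the remaining points $|v-g|<\nu x$, so $x$ and $x^+$ are comparable. By (17), $v/\sqrt{F(x)}$ is bounded. Hence $F(x)/F(x^+)$ and $v/\sqrt{F(x)}$ are tame at these points. The last factor in (15) is locally constant unless $|v-\sigma|\le C\ell$. The derivatives of $(v-\sigma)/\ell$ of order $n\ge1$ are at most

$$C_n\ell^{-1}x^{1-n}\le C_n\ell^{-n},$$

so this factor is also tame. It follows that $N/F(x)$ and $y^+/F(x^+)$ are tame, which completes the induction.

By (14), $g/\sqrt F$ and $\delta/\sqrt F$ are tame for $z_0\ge r/2$. So $f_s$ is tame. The same local formulas are continuous in $s$. □

We use Jackson's theorem in the following form [14]. A smooth function on a fixed cube can be approximated uniformly, by a polynomial of total degree less than $d$, to within $C_nd^{-n}$ times its $C^n$ norm.

Fix $\mu\in(0,1)$ and let $\ell=d^{-\mu}$. By Lemma 4 with a large $n$, for all large $d$ and all $s\ge1/2$ there is such a polynomial within $\ell^3$ of $f_s$ on $4\Omega$. Multiplying it by $z_0$ gives a Volterra actor $\pi_s$ of order $d$ with

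$$|\pi_s(z)-\chi(z_0/r)\hat\pi(z)|\le\ell^3|z_0|,\qquad z\in4\Omega. \tag{22}$$

When $s$ is so large that $r\ge2$, we take $\pi_s=0$.

**Lemma 5.** For all large $d$ and all $s\ge1/2$, the actor $\pi_s$ is admissible and

$$|w^{\pi_s}-\Phi|\le C\ell^2\quad\text{on }2\Omega. \tag{23}$$

For $z\in\Omega$ we have $|\pi_s(z)-g(z)|\le C\ell$, and every $v\in G_{\pi_s}(z)$ satisfies

$$|\pi_s(z)-v|\le C(\ell/r+\ell^3)|z_0|. \tag{24}$$

*Proof.* Write $w=w^{\pi_s}$. By (P5) and (22), a trajectory starting in $2\Omega$ keeps its sign and satisfies $|x_k|\le2|x_0|$. Its windows therefore stay in $4\Omega$.

If $z_0\le r$, then $|v_k|\le\ell^3|x_k|$ at every step. This gives local exponential stability and

$$w(z)\le C\ell^6z_0^2. \tag{25}$$

If $0<z_0\le3r$, then $x_{k+1}\le(1-\nu/2)x_k$ by (P5). Also $\hat\pi^2\le\Phi\le CF$ by (19), and summation gives $w(z)\le C\ell^2$. So both $w$ and $\Phi$ are at most $C\ell^2$ whenever $z_0\le3r$.

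If $z_0>3r$, the proof of Lemma 4 bounds the derivative of $\Phi$ by $Cz_0^2/\ell$ on the segment from $z[\hat\pi]$ to $z[\pi_s]$. By (19) and (22),

$$|\pi_s(z)^2+\Phi(z[\pi_s(z)])-\Phi(z)|\le C\ell^2z_0^2. \tag{26}$$

Sum (26) over any initial part of the trajectory on which $x_k>3r$. This gives $\sum v_k^2\le C+C\ell^2\sum x_k^2$. On the other hand, $x_{k+1}^2\le\lambda x_k^2+v_k^2/(1-\lambda)$ gives $\sum x_k^2\le C(1+\sum v_k^2)$.

For small $\ell$ we conclude that $\sum x_k^2\le C$. So the trajectory reaches $x_k\le3r$, and the errors in (26) add up to at most $C\ell^2$. This proves (23) and admissibility.

The bound $|\pi_s-g|\le C\ell$ follows from $\delta\le C\ell$ when $z_0>3r$, and from $0\le g\le\hat\pi\le C\ell$ otherwise.

Let $z\in\Omega$ and $v\in G_{\pi_s}(z)$. The action $-\lambda z_0$ sends the state to zero, where $\pi_s$ keeps it. Hence $|v|\le\lambda|z_0|$ and $z[v]\in2\Omega$. Also $z[g]\in2\Omega$. Comparing $v$ with $g$ in (5), and using (20) and (23), gives $|v-g|\le C\ell$. This proves (24) for $z_0\ge r$. For $z_0<r$, it follows from $v^2\le w(z[0])$, (22) and (25). □

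## IV. Error Margin Analysis

We begin with the errors that are always tolerated.

**Theorem 1.** For system (1), there are $c,C>0$, depending only on $\lambda$ and $M$, such that the following holds for every order $d$ and every $\varepsilon$-run. Put

$$\Theta=\begin{cases}\varepsilon,&\lambda^2<1/2,\\ \varepsilon(1+d\varepsilon)^{p/2-1},&\lambda^2>1/2.\end{cases}$$

If $\Theta\le c$, then every actor in the run is admissible, and

$$w^{\pi^{(i)}}(z)\le C\Theta^2|z|_\infty^2,\qquad z\in\Omega. \tag{27}$$

The statement also holds if $\lambda<1$ is only an upper bound on the pole, with $p$ computed from this bound.

*Proof.* Use the norm $\|z\|=\max_j\lambda^j|z_j|$. After multiplying $\varepsilon$ by $\lambda^{-M}$, which only changes the constants, the error in (6) is at most $\varepsilon\|z\|$. The map $(z,v)\mapsto z[v]$ is linear, and

$$\|z[v]\|\le\lambda\|z\|+|v|.$$

It maps $z\in\Omega$ into $\Omega$ when $|v|\le1-\lambda$. Every $v\in G_\pi(z)$ satisfies

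$$v^2+w^\pi(z[v])\le w^\pi(z[0]). \tag{28}$$

It suffices to prove $|\pi^{(i)}(z)|\le C\Theta\|z\|$ on $\Omega$. For small $\Theta$, trajectories then stay in $\Omega$ and decay geometrically, which gives (27).

*Case $\lambda^2<1/2$.* Choose $\bar\lambda\in(\lambda,1)$ with $\varrho=\lambda/\sqrt{1-\bar\lambda^2}<1$. Let $\theta=\varepsilon/(1-\varrho)$, and take $c$ so small that $\theta\le\bar\lambda-\lambda$. If $|\pi^{(i)}|\le\theta\|z\|$, then $w^{\pi^{(i)}}\le\theta^2\|z\|^2/(1-\bar\lambda^2)$. By (28),

$$|\pi^{(i+1)}(z)|\le(\varrho\theta+\varepsilon)\|z\|=\theta\|z\|.$$

Induction completes this case.

*Case $\lambda^2>1/2$.* Put

$$\bar\lambda=\frac{1+\lambda}2,\qquad C_0=\frac2{\sqrt{1-\bar\lambda^2}},\qquad r_0=\frac{c_1}{1+d\varepsilon}.$$

We choose $c_1\le\lambda^M/2$ small first, and $c$ afterwards. In this argument $C$ does not depend on $c_1$, while $C'$ may. Starting from $B_0=C_0\varepsilon r_0$, define

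$$A_j=B_{j-1}+\varepsilon r_0\lambda^{-j},\qquad B_j=\sqrt2A_j,\qquad r_j=(r_{j-1}-A_j)/\lambda.$$

Let $J$ be the least integer with $r_0\lambda^{-J}\ge2$. Since $\sqrt2\lambda=\lambda^{1-p/2}>1$, for $1\le j\le J$ we have

$$A_j\le C\varepsilon r_02^{j/2}\le C'\Theta r_0\lambda^{-j}(\sqrt2\lambda)^{j-J}. \tag{29}$$

Also $\lambda^jr_j=r_0-\sum_{k=1}^j\lambda^{k-1}A_k$. For small $c$ it follows that

$$\tfrac12r_0\lambda^{-j}\le r_j\le r_0\lambda^{-j},\qquad r_J\ge1,\qquad A_j\le1-\lambda.$$

We prove by induction on $i$ that $\pi=\pi^{(i)}$ satisfies, on $\Omega$,

$$|\pi(z)|\le2\varepsilon\|z\|\quad\text{if }\|z\|\le r_0, \tag{30}$$

$$|\pi(z)|\le A_j\quad\text{if }\|z\|\le r_j,\quad 1\le j\le J. \tag{31}$$

Both hold for $i=0$. Assume them for $\pi$, and write $w=w^\pi$. Taking the least $j$ with $\|z\|\le r_j$ and using (29) gives the desired bound $|\pi|\le C'\Theta\|z\|$, as well as

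$$|\pi(z)|\le C\varepsilon r_0(1+\|z\|/r_0)^{p/2}. \tag{32}$$

By (30), $\sqrt w\le C_0\varepsilon\|z\|$ for $\|z\|\le r_0$. If $\|z\|\le r_j$ with $j\ge1$, both $z[0]$ and $z[\pi(z)]$ have norm at most $r_{j-1}$. Induction on $j$ gives

$$w(z)\le A_j^2+B_{j-1}^2\le B_j^2.$$

By (28), every greedy action at such a $z$ has $|v|\le B_{j-1}$. So the next actor satisfies (31).

For (30), we bound the slope of $\pi$ near the origin. Let $\|z\|\le r_0$ and $\|h\|=\lambda^M/2$, and put $f(t)=\pi(z+th)$ for $|t|\le1$. With $m=\lceil p/2\rceil$, (32) gives $|f(t)|\le C\varepsilon r_0(1+|t|/r_0)^m$.

Let $n$ be the least odd integer with $n\ge1/r_0$, and put

$$D(t)=\frac{\sin(n\arcsin t)}{nt}.$$

This is an even polynomial of degree $n-1$ with $D(0)=1$ and $|D(t)|\le\min\{1,r_0/|t|\}$. Hence $|fD^m|\le C\varepsilon r_0$ on $[-1,1]$. Bernstein's inequality [14] bounds the derivative of a polynomial at 0 by its degree times its maximum modulus on $[-1,1]$. Therefore

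$$|f'(0)|=|(fD^m)'(0)|\le C(d+mn)\varepsilon r_0\le C(c_1+\varepsilon).$$

Thus $\pi$ has Lipschitz constant $L=C(c_1+\varepsilon)$ on the ball $\|z\|\le r_0$. For small $c_1$ and $c$, the closed loop is a $\bar\lambda$-contraction of this ball. By Minkowski's inequality, $\sqrt w$ is then $C_0L$-Lipschitz there.

A greedy action at $z$ has $|v|\le C_0\varepsilon\|z\|$ by (28), so $z[v]$ stays in the ball. Using (28) again,

$$v^2\le w(z[0])-w(z[v])\le2C_0^2L\varepsilon\|z\|\,|v|.$$

We may assume $2C_0^2L\le1$. Then $|v|\le\varepsilon\|z\|$, and the next actor satisfies (30). □

The construction of Section III gives the converse.

**Theorem 2.** For system (1), let $\lambda^2>1/2$, $0<\beta'<\beta$ and $\omega\ge2$. There are $M_0$ and $d_0$, depending only on $\lambda,\beta',\omega$, such that for all $M\ge M_0$ and $d\ge d_0$ there is a strict $d^{-\beta'}$-run $\pi^{(0)},\dots,\pi^{(n+1)}$ with these properties:

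1. The actors $\pi^{(0)},\dots,\pi^{(n)}$ are admissible.
2. At the window $(1/2,0,\dots,0)$, we have $V^{\pi^{(n)}}\ge\omega V^*$. Repeating $\pi^{(n)}$ forever, in place of the last step, also gives a strict $d^{-\beta'}$-run.
3. Under $\pi^{(n+1)}$, some window $(x_0,0,\dots,0)\in\Omega$ generates a positive state sequence of period two, and so has infinite cost.

*Proof.* Choose $q\in(2,p)$ and $\mu\in(0,1)$ with $\mu(1-2/q)>\beta'$. Let $M_0$ be the memory in Lemma 1. It suffices to treat $M=M_0$, since an actor may ignore older entries. With $\ell=d^{-\mu}$, (21) gives

$$\ell/r\le C\ell^{1-2/q}=o(d^{-\beta'}).$$

Choose scales $s_0>s_1>\dots>s_n=1/2$ such that $\pi_{s_0}=0$ and $|f_{s_{i+1}}-f_{s_i}|\le\ell^3$ on $\Omega$. This is possible by the continuity in Lemma 4. Set $\pi^{(i)}=\pi_{s_i}$.

By (22), consecutive actors differ by at most $3\ell^3|z_0|$. By Lemma 5, for large $d$ they form a strict $d^{-\beta'}$-run of admissible actors, and the last one may be repeated.

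At $s=1/2$, Lemma 2 and (P7) give $\Phi(1/2,0,\dots,0)=\omega/4$. By (4), (23) and $P_1>P$, the value there is at least

$$P/4+P(\omega/4-C\ell^2)\ge\omega P/4.$$

This proves the first two assertions.

For the third, keep $s=1/2$ and put $A=\sqrt{2E}$. Consider the sequence with $x_k=0$ for $k<0$ and

$$x_0=x_2=\dots=\frac{1/2+A\ell}{\lambda},\qquad x_1=x_3=\dots=\frac12.$$

It requires the action $-A\ell$ at even times and $\kappa/2+A\ell/\lambda$ at odd times.

At even times, $\sigma=g=0$ by (P7), and the last term of (15) equals $EH$. By (13), the next promise is $W(1/2)=\omega/4$. At odd times, (P2) with $v=-\lambda/2$ gives $H\le1/4$. So $t\ge1$ and $g=\sigma=\kappa/2$.

The required action thus differs from $g$, and hence from $\pi^{(n)}$, by at most $C\ell$ at every time. The sequence has $M+2$ distinct windows. They lie in $\Omega$, have $z_0\ge1/2$, and are separated by a distance bounded below independently of $\ell$.

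Lagrange interpolation by products of affine functions gives a polynomial $Z$ of degree at most $M+1$, with $|Z|\le C\ell$ on $\Omega$, such that

$$\pi^{(n+1)}=\pi^{(n)}+z_0Z$$

takes exactly the required actions. For large $d$ this actor has order $d$, and by (24) it extends the strict run. □

The two theorems determine the exponent of the margin.

**Theorem 3.** For system (1),

$$\lim_{M\to\infty}\liminf_{d\to\infty}\frac{-\log\varepsilon^*(d,M)}{\log d}
=\lim_{M\to\infty}\limsup_{d\to\infty}\frac{-\log\varepsilon^*(d,M)}{\log d}
=\max\{0,\log_2(2\lambda^2)\}. \tag{33}$$

*Proof.* The inadmissible actor $(1-\lambda)z_0$ shows that $\varepsilon^*\le1-\lambda$.

If $\lambda^2<1/2$, Theorem 1 bounds $\varepsilon^*$ below independently of $d$.

If $\lambda^2>1/2$, then $\varepsilon=c'd^{-\beta}$ with $c'\le1$ gives $\Theta\le2^{p/2-1}c'$. So $\varepsilon^*\ge c(\lambda,M)d^{-\beta}$. Theorem 2 gives $\varepsilon^*\le d^{-\beta'}$ for each $\beta'\in(0,\beta)$ once $M$ and $d$ are large.

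If $\lambda^2=1/2$, apply Theorem 1 with upper bounds decreasing to $\lambda$. The corresponding exponents tend to zero. □

**Remark 2.** For $\lambda^2>1/2$, the exponents in the cost bound (27) are also sharp for long memory. Let $\varepsilon=d^{-\alpha}$ with $\beta<\alpha<1$, so that $\Theta^2$ is comparable to $\varepsilon^pd^{p-2}$. Take $\mu\in(\alpha,1)$, and stop the run of Theorem 2 at the scale where $r=C\ell/\varepsilon$. By (24), this is a strict $\varepsilon$-run for large $C$ and $d$. Its final excess cost at $(1,0,\dots,0)$ is at least

$$\ell^2r^{-q}-C\ell^2\ge c\,\varepsilon^qd^{\mu(q-2)}.$$

Here $q$ and $\mu$ can be taken arbitrarily close to $p$ and 1.

**Remark 3.** Theorem 1 extends to multivariable LQ problems with positive definite weights and $V^*(x_{k+1})\le\gamma U(x_k,u_k)$. Let $B$ be the input matrix. Measure states by $|x|^2=x^TPx$ and deviations $v=u-u^*(x)$ by $|v|^2=v^T(R+B^TPB)v$. Then $|x^+|\le\lambda|x|+|v|$ with $\lambda^2=\gamma/(1+\gamma)$. The proof is unchanged, with $\Omega$ a product of unit balls and Bernstein's inequality applied to each scalar projection of $\pi$.

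Conversely, the least constant for system (1) is $\gamma=P(a^2/Q+b^2/R)$. For $a<1$ and $b\to0$, both $\lambda^2$ and $\gamma/(1+\gamma)$ tend to $a^2$. In terms of the constant of [5], the supremum of the exponent over LQ problems is therefore $\max\{0,\log_2(2\gamma/(1+\gamma))\}$.

## V. Example

The plant simulated in [5] has the linearization $x_{k+1}=x_k+u_k$. Take this linear plant with $U=x_k^2+Ru_k^2$. The Riccati equation is $P^2=P+R$, so $R=\lambda/(1-\lambda)^2$. Formula (33) gives the following values.

| $R$ | Pole $\lambda$ | Exponent in (33) |
|---|---|---|
| 1 | 0.382 | 0 |
| $4+3\sqrt2$ | 0.707 | 0 |
| 12 | 0.75 | 0.17 |
| 90 | 0.9 | 0.70 |
| 9900 | 0.99 | 0.97 |

With the weight $R=1$ used in [5], the linearized problem has a margin independent of the order. Raising the weight to 12 destroys this property for all sufficiently long memories. As the optimal loop becomes slower, the exponent approaches 1.

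## VI. Conclusion and Discussion

For scalar LQ control with an exact critic and long memory, we have determined the exponent at which the action error margin of policy iteration decays with the Volterra order. When $\lambda^2>1/2$, the iterate-dependent condition in [5, Theorem 3] cannot be replaced by a positive threshold that depends on the plant alone. In that range, an actor of high order and long memory can also be arbitrarily close to its own improvement while costing any prescribed multiple of the optimum. A small change in the policy therefore does not by itself justify stopping the iteration.

The errors in Theorem 2 are chosen adversarially. We do not claim that gradient training produces them, and we have not estimated the number of iterations. The memory $M_0$ does not depend on the order, but it has not been optimized. The exact exponent for a given short memory, such as $M=5$ in [5], remains open. So does the existence of an order-independent margin at $\lambda^2=1/2$.
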